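\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}

\newcommand{\iid}{\stackrel{\mbox{\scriptsize iid}}{\sim}}
\newcommand{\Pt}{\widetilde P}
\newcommand{\Gt}{\widetilde G}
\newcommand{\Gb}{\overline G}
\newcommand{\D}{\mathcal D}
\newcommand{\PT}{\mathbb P_\Theta}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\y}{\boldsymbol y}
\newcommand{\x}{\boldsymbol x}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\newcommand{\proofof}[1]{\bigskip\noindent\underline{\textit{Proof of} \textbf{#1}.}\\}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}

\begin{document}

\title{\bf A short proof of full support for the semi-hierarchical Dirichlet process and its application to testing homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-hierarchical Dirichlet process of \citet{BGQ} is a prior for the distributions of several related populations. Its main theoretical property is full weak support. We derive this from one elementary inequality for the Dirichlet process, valid for every base measure. The proof has no case distinction, quotes no support theorem, and covers any number of populations. The same inequality leads to a self-contained proof that the Bayes factor for homogeneity is consistent when two populations differ. Convergence is almost sure if the smaller sample size grows faster than the logarithm of the larger one. An example shows that some restriction of this kind is necessary.
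\end{abstract}

\section{Introduction}\label{sec:intro}

A prior for partially exchangeable data should be able to approximate any vector of population distributions. \citet{BGQ}, henceforth BGQ, introduced the semi-hierarchical Dirichlet process (semi-HDP), which contains the hierarchical Dirichlet process of \citet{Teh} as a special case. Their Proposition 3.1 states that it has full weak support, and we take this as their main theorem. Their Proposition 3.4 deduces that the Bayes factor for homogeneity of two populations tends to zero when the populations differ. We prove both results anew.

The weak support of a single Dirichlet process (DP) is classical \citep{F74,Maj}. It can be found through finite partitions, as in \citet{Hjort}, or by treating weights and atoms separately, as in \citet{BO} and \citet[Chapter 3]{GV}. Dependent DPs are studied by \citet{BJQ}. BGQ quote the DP result and then distinguish three cases. For the hierarchical DP they follow \citet{DLP} and build matching neighborhoods of atoms and weights at both levels of the hierarchy. For the Bayes factor they combine the Kullback--Leibler support theorem of \citet{WG} with a theorem of \citet{WDL}. The latter concerns one i.i.d.\ sequence, so that argument covers samples of equal size, read as pairs. See \citet{BD} for a related consistency result.

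Our first contribution is to remove the case distinction and the two-level construction. BGQ introduce the construction on the ground that a DP whose base measure is itself a DP draw cannot have full weak support. In fact it does have full weak support, because the atoms of that base measure are dense. With the classical DP theorem, this observation would already finish the proof. We have not found it used for this purpose in print, although it may be familiar to specialists. Rather than quote the DP theorem, we prove a quantitative form of it in a few lines. The ingredients are the known separation of weights from atoms and Maurey's sampling argument \citep{Pis}.

Our second contribution is a proof of the Bayes factor result that uses neither of the two theorems imported by BGQ. We bound numerator and denominator separately, following \citet{Sch}. Comparison with the average of the two true densities is the device behind the two-sample e-variables of \citet{TLG}, and taking envelopes over shrinking neighborhoods goes back to \citet{Wald}. Like \citet{WG}, we approximate a true density by convolution; see \citet{Ng} for recent work on such approximations. Reserving a little mass for one fixed kernel, a standard way to control a logarithm, then makes their tail estimates unnecessary.

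Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:ex}, on which no proof depends, gives the example with unbalanced samples.

\section{The Model}\label{sec:model}

Let $\Theta$ be a Borel subset of a Euclidean space, and let $\PT$ be the space of probability measures on $\Theta$ with the weak topology. For $H\in\PT$ and $\alpha>0$, the Dirichlet measure $\D_{\alpha H}$ is the law of
\begin{equation}\label{eq:sb}
F=\sum_{h\ge1}w_h\delta_{\theta_h},\qquad w_h=\beta_h\prod_{j<h}(1-\beta_j),\qquad \beta_h\iid Beta(1,\alpha),\quad \theta_h\iid H,
\end{equation}
where the two sequences are independent \citep{Set}. A sample from $F$ follows the P\'olya urn \citep{BM}: after $j$ values, the next is a fresh draw from $H$ with probability $\alpha/(\alpha+j)$, and otherwise copies a uniformly chosen earlier value. Both facts hold whether or not $H$ has atoms.

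Fix $\alpha,\gamma>0$, $\kappa\in[0,1]$ and $G_0,G_{00}\in\PT$. The semi-HDP is defined by
\begin{equation}\label{eq:model}
F_1,\ldots,F_I\mid\Pt\iid\D_{\alpha\Pt},\qquad \Pt=\kappa G_0+(1-\kappa)\Gt,\qquad \Gt\sim\D_{\gamma G_{00}}.
\end{equation}
Each $F_i$ has mean
\[
\Gb=\kappa G_0+(1-\kappa)G_{00}.
\]
Population $i$ has mixing measure $G_i=F_{c_i}$, where the labels $\boldsymbol c\in\{1,\ldots,I\}^I$ are independent of \eqref{eq:model}. We need only $P(\boldsymbol c=(1,\ldots,I))>0$, which holds for the Dirichlet-categorical prior of BGQ. The law of $(G_1,\ldots,G_I)$ is denoted by $\pi_{\boldsymbol G}$. Given $G_i=F$, the observations $\y_i=(y_{i1},\ldots,y_{iN_i})$ are i.i.d.\ with density $p_F(y)=\int k(y\mid\theta)F(d\theta)$, and the populations are conditionally independent.

\section{Theoretical properties}\label{sec:theory}

\subsection{Support}

A measure has full support if every non-empty open set has positive mass.

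\begin{prop}[Full weak support]\label{prop:supp}
The prior $\pi_{\boldsymbol G}$ has full support on $\PT^I$ if and only if $\Gb$ has full support on $\Theta$. In particular, this holds in each of the following cases:
\begin{description}
\item[(a)] $0<\kappa\le1$ and $G_0$ has full support;
\item[(b)] $\kappa=0$ and $G_{00}$ has full support.
\end{description}
\end{prop}

Cases (a) and (b) are Proposition 3.1 of BGQ. The proof, in Appendix~\ref{app:proofs}, shows that for each non-empty open $W\subset\PT$ there are $b>0$ and non-empty open sets $U_1,\ldots,U_L\subset\Theta$ such that
\begin{equation}\label{eq:key}
\D_{\alpha H}(W)\ \ge\ b\prod_{h=1}^L H(U_h)\qquad\text{for every }H\in\PT .
\end{equation}
It then takes $H=\Pt$. If $\kappa$ has a beta prior, the result follows by conditioning on $\kappa$.

\subsection{The Bayes factor for homogeneity}

Let $I=2$, and for a function $f$ write $f(\y_i)=\prod_jf(y_{ij})$. BGQ compare model $M_1$, in which both samples have mixing measure $F_1$, with model $M_2$, in which sample $i$ has mixing measure $F_i$. The Bayes factor is
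\[
BF_{12}=\frac{m_{M_1}(\y_1,\y_2)}{m_{M_2}(\y_1,\y_2)}
=\frac{\E[p_{F_1}(\y_1)\,p_{F_1}(\y_2)]}{\E[p_{F_1}(\y_1)\,p_{F_2}(\y_2)]},
\]
with expectations taken under \eqref{eq:model}. Suppose that the samples are in truth independent and i.i.d.\ with densities $p_0$ and $q_0$. As in BGQ, the responses are univariate.

BGQ assume conditions B1--B9 of \citet{WG}, in which $\Theta=\R\times(0,\infty)$ and $k(y\mid\mu,\sigma)=\sigma^{-1}\chi((y-\mu)/\sigma)$ for a density $\chi$. We use only the following parts of these conditions.
\begin{description}
\item[(C1)] $\chi$ is bounded, continuous and positive. For some $l>0$, it is non-decreasing on $(-\infty,-l]$ and non-increasing on $[l,\infty)$. (From B1 and B2.)
\item[(C2)] For $p=p_0$ and $p=q_0$, both $\log p(y)$ and $\log\chi(2y)$ are integrable under $p$. (From B5 and B7.)
\item[(C3)] $\Gb$ has full support. (This is B8, by Proposition~\ref{prop:supp}.)
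\end{description}

\begin{lemma}\label{lem:env}
Assume (C1) and (C2), and let $p\in\{p_0,q_0\}$. For every $\varepsilon>0$ there are a non-empty open set $W\subset\PT$ and a Borel function $s>0$ such that
\[
p_F\ge s\ \text{ for all }F\in W,\qquad\text{and}\qquad\int p\log(p/s)<\varepsilon .
\]
\end{lemma}

Put $n=\min(N_1,N_2)$, $N=\max(N_1,N_2)$ and $r=(p_0+q_0)/2$. If $p_0\ne q_0$, the divergences $K_1=\int p_0\log(p_0/r)$ and $K_2=\int q_0\log(q_0/r)$ lie in $(0,\log2]$.

\begin{prop}\label{prop:bf}
Assume (C1)--(C3) and $p_0\neq q_0$, and let $0<\rho<\min(K_1,K_2)$.
\begin{description}
\item[(i)] There is a constant $C$ such that, almost surely, $BF_{12}\le N^Ce^{-\rho n}$ for all $(N_1,N_2)$ with $n$ large enough. Hence $BF_{12}\to0$ almost surely as $N_1,N_2\to\infty$ with $\log N=o(n)$.
\item[(ii)] In case (a) of Proposition~\ref{prop:supp}, $BF_{12}\to0$ in probability as $N_1,N_2\to\infty$ at arbitrary rates.
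\end{description}
\end{prop}

Both statements are proved in Appendix~\ref{app:proofs}. Part (i) includes the case $N_1=N_2$ covered by the argument of BGQ. Their statement does not mention relative sample sizes. If it is read as allowing arbitrary rates, it is false in case (b), even in probability, as Appendix~\ref{app:ex} shows.

\section{Discussion}\label{sec:disc}

The hierarchy affects the support only through the masses that $\Pt$ gives to finitely many open sets. These masses are positive, which yields Proposition~\ref{prop:supp}. After one sample is observed, the expectation of their product is at worst polynomially small, which yields the denominator bound in Proposition~\ref{prop:bf}.

Two questions about the Bayes factor are not settled here. One is whether the convergence in Proposition~\ref{prop:bf}(ii) is almost sure at arbitrary rates. The other is consistency when $p_0=q_0$, which BGQ also leave open.

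\appendix

\section{Proofs}\label{app:proofs}

\proofof{Proposition \ref{prop:supp}}
We first prove \eqref{eq:key}. By the definition of the weak topology, $W$ contains a set $\{F:\|\int f\,dF-\int f\,dg\|<3\varepsilon\}$, where $g\in\PT$, $0<\varepsilon<1$, and $f:\Theta\to\R^d$ is continuous with Euclidean norm $\|f\|\le1$. Fix an integer $L>\varepsilon^{-2}$. The open set
\[
\Big\{(\theta_1,\ldots,\theta_L)\in\Theta^L:\ \Big\|\frac1L\sum_{h=1}^Lf(\theta_h)-\int f\,dg\Big\|<\varepsilon\Big\}
\]
is non-empty, because the squared norm has mean at most $1/L$ when $\theta_h\iid g$. So it contains a product $U_1\times\cdots\times U_L$ of non-empty open sets.

Suppose that, in \eqref{eq:sb}, $\theta_h\in U_h$ and $w_h>(1-\varepsilon)/L$ for all $h\le L$. Then
\[
F=\frac{1-\varepsilon}{L}\sum_{h=1}^L\delta_{\theta_h}+\varepsilon F'\qquad\text{for some }F'\in\PT,
\]
so $\|\int f\,dF-\int f\,dg\|<\varepsilon+2\varepsilon$ and $F\in W$. The condition on the weights describes a non-empty open set of $(\beta_1,\ldots,\beta_L)\in(0,1)^L$. Its probability $b$ is therefore positive, and does not depend on $H$. Independence gives \eqref{eq:key}.

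Now let $\Gb$ have full support, and let $U$ be non-empty and open. Then $\Pt(U)>0$ almost surely. Indeed, either $\kappa G_0(U)>0$, or $(1-\kappa)G_{00}(U)>0$ and one of the i.i.d.\ atoms of $\Gt$ falls in $U$. By \eqref{eq:key}, $\D_{\alpha\Pt}(W)>0$ almost surely for each non-empty open $W$. Hence, for non-empty open $W_1,\ldots,W_I$,
\[
\pi_{\boldsymbol G}(W_1\times\cdots\times W_I)\ \ge\ P(\boldsymbol c=(1,\ldots,I))\ \E\prod_{i=1}^I\D_{\alpha\Pt}(W_i)\ >\ 0 .
\]
Conversely, if $\Gb(U)=0$ for a non-empty open $U$, then $G_1(U)=0$ almost surely, so $G_1$ avoids the non-empty open set $\{F:F(U)>0\}$. \qed

\proofof{Lemma \ref{lem:env}}
Let $U=(-1,1)\times(1,2)$. For a small enough $c>0$, the function $t(y)=c\chi(2y)$ satisfies $t\le1$ and
\begin{equation}\label{eq:floor}
k(y\mid\theta)\ge t(y)\qquad\text{for all }y\in\R,\ \theta\in U.
\end{equation}
For $|y|\ge2l+1$ this follows from monotonicity, since $(y-\mu)/\sigma$ has the sign of $y$ and modulus between $l$ and $2|y|$. For the remaining $y$ it follows from compactness. By (C2), $\log(p/t)$ is integrable under $p$.

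Choose $\theta_0\in U$ and $\eta\in(0,1)$ with $-\log(1-\eta)<\varepsilon$, and set
\[
g_\sigma=(1-\eta)\,\big(p(\mu)d\mu\otimes\delta_\sigma\big)+\eta\,\delta_{\theta_0}.
\]
Then $p_{g_\sigma}\ge(1-\eta)\,p*\chi_\sigma+\eta t$, where $\chi_\sigma=\sigma^{-1}\chi(\cdot/\sigma)$. As $\sigma\to0$, $p*\chi_\sigma\to p$ in $L^1$, hence almost everywhere along a sequence. Since $\log(p/p_{g_\sigma})\le\log(p/(\eta t))$, Fatou's lemma gives $\limsup\int p\log(p/p_{g_\sigma})\le-\log(1-\eta)$ along that sequence. Fix $g=g_\sigma$ with $\int p\log(p/p_g)<\varepsilon$.

Let $d_w$ metrize $\PT$, and for $j\ge1$ define
\[
W_j=\{F:\ d_w(F,g)<1/j,\ F(U)>\eta/2\},\qquad
s_j(y)=\inf_{F\in W_j}\int\min\{k(y\mid\theta),j\}\,F(d\theta).
\]
The set $W_j$ is open and contains $g$. The function $s_j$ is Borel, being an infimum of continuous functions, and $\eta t/2\le s_j\le p_F$ for $F\in W_j$. Each truncated kernel is bounded and continuous in $\theta$, so $s_j\uparrow p_g$ pointwise. By monotone convergence, $\int p\log(p/s_j)<\varepsilon$ for some $j$. Take $W=W_j$ and $s=s_j$. \qed

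\proofof{Proposition \ref{prop:bf}}
Let $\Pi$ be the common law of $F_1$ and $F_2$, and put $m(\y_i)=\int p_F(\y_i)\,\Pi(dF)$. All marginal densities are positive and almost everywhere finite.

\medskip\noindent\emph{Numerator.}
Let $a_1(F)=\int p_0\,p_F/r$ and $a_2(F)=\int q_0\,p_F/r$, integrating over $\{r>0\}$. Since $a_1+a_2\le2$, one of the two is at most $1$. Thus
\[
m_{M_1}(\y_1,\y_2)\le A_1+A_2,\qquad A_i=\int_{\{a_i\le1\}}p_F(\y_1)\,p_F(\y_2)\,\Pi(dF).
\]
By symmetry it suffices to treat $A_2$. Write $A_2=Z\,m(\y_1)\,r(\y_2)$. Under the true law, $p_F(\y_2)/r(\y_2)$ has mean $a_2(F)^{N_2}$, so $Z$ has mean at most $1$. The sum of $N^{-3}$ over all pairs $(N_1,N_2)$ is finite. By Markov's inequality and the Borel--Cantelli lemma, almost surely $Z\le N^3$ for all but finitely many pairs.

\medskip\noindent\emph{Denominator.}
Take $W$ and $s$ from Lemma~\ref{lem:env} with $p=q_0$ and $\varepsilon=K_2-\rho$. Then
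\[
m_{M_2}(\y_1,\y_2)\ge m(\y_1)\,P(F_2\in W\mid\y_1)\,s(\y_2),
\]
where the conditional probability is computed under $M_2$. Since $\int q_0\log(r/s)<-\rho$, the strong law of large numbers gives, almost surely for all large $N_2$ and all $N_1$,
\begin{equation}\label{eq:ratio}
\frac{A_2}{m_{M_2}(\y_1,\y_2)}\le\frac{Z\,e^{-\rho N_2}}{P(F_2\in W\mid\y_1)}.
\end{equation}
Given $\Pt$, the measure $F_2$ is independent of $\y_1$. So \eqref{eq:key} yields
\begin{equation}\label{eq:post}
P(F_2\in W\mid\y_1)\ge b\,\E\Big[\prod_{h=1}^L\Pt(U_h)\ \Big|\ \y_1\Big].
\end{equation}
In case (a), the right side is at least the positive constant $b\prod_h\kappa G_0(U_h)$. As $Z$ has mean at most $1$, this proves (ii).

For (i), let $\xi_1,\xi_2,\ldots\mid\Pt\iid\Pt$, each drawn from $G_0$ or $\Gt$ according to a coin toss. At most $j$ of the first $j$ come from $\Gt$, so the urn for $\Gt$ gives, for every Borel set $U$,
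\[
P(\xi_{j+1}\in U\mid\xi_1,\ldots,\xi_j)\ \ge\ \kappa G_0(U)+(1-\kappa)\frac{\gamma\,G_{00}(U)}{\gamma+j}\ \ge\ \frac{\gamma\,\Gb(U)}{\gamma+j}.
\]
By the urn for $F_1$, we may generate $\y_1$ from $\xi_1,\ldots,\xi_{N_1}$ and independent randomization. The conditional expectation in \eqref{eq:post} then equals
\[
P(\xi_{N_1+h}\in U_h\text{ for all }h\le L\mid\y_1)\ \ge\ \prod_{h=1}^L\frac{\gamma\,\Gb(U_h)}{\gamma+N_1+L}.
\]
By (C3), this is at least a positive constant times $N^{-L}$. Hence \eqref{eq:ratio} is eventually at most a constant times $N^{L+3}e^{-\rho N_2}$, which proves (i). \qed

\section{The Bayes factor for very unbalanced samples}\label{app:ex}

A very large first sample can drive the shared measure $\Gt$ away from the region where the second sample lies. The following example shows that the growth condition in Proposition~\ref{prop:bf}(i) is sharp up to a factor $\log\log N$.

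\begin{prop}\label{prop:ex}
There are a semi-HDP mixture with $\kappa=0$ and densities $p_0\ne q_0$, satisfying B1--B9, such that $BF_{12}\to\infty$ in probability whenever $N_1\to\infty$ and $1\le N_2=o(\log N_1/\log\log N_1)$.
\end{prop}

\proofof{Proposition \ref{prop:ex}}
Take $\alpha=\gamma=1$, let $q_0$ be standard normal, and put
\[
k(y\mid\mu,\sigma)=\frac{\sigma}{\pi(\sigma^2+(y-\mu)^2)},\qquad p_0(y)=\frac{(1+|y|)^{-1.01}}{200}.
\]
Under $G_{00}$, let $\mu\sim p_0$, and let $\sigma$ be independent of $\mu$, with a positive density on $(0,\infty)$ and $P(\sigma\notin[1/u,u])\le\exp(-e^{2u})$ for large $u$. The Cauchy kernel satisfies B1--B3. Both true densities are bounded and positive and have a logarithmic moment, and the derivatives of their logarithms are bounded or linear; B4--B7 follow directly. Condition B8 follows from Proposition~\ref{prop:supp}, and B9 is void in dimension one.

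Write $N=N_1$, $n=N_2$, $\ell=\log N$ and $\x=\y_1$. Under both models, $\x$ arises from a Chinese restaurant process with parameter $1$, whose $T$ tables carry i.i.d.\ labels from $\Gt$. Let $\theta_j=(\mu_j,\sigma_j)$ be the label of customer $j$. Call an event \emph{negligible} if its probability given $\x$ is $O(1/N)$. All estimates below hold for $\x$ in a set whose true probability tends to one.

\medskip\noindent\emph{Step 1: prediction under $M_1$.}
All customers share one table with prior probability $1/N$. So \eqref{eq:floor} and the law of large numbers give $m(\x)\ge e^{-CN}$ for some $C$. Let $B$ be the event that some $\sigma_j\notin[1/\ell,\ell]$. As $p_0\le1$, the true mean of $m(\x)P(B\mid\x)$ is at most $P(B)\le Ne^{-N^2}$. Hence $B$ is negligible.

All but $o(N)$ observations have $|x_j|\le\ell^2/2$. Suppose that $B$ fails and that at least half of the customers have $|\mu_j|>\ell^2$. Then at least $N/3$ factors of the likelihood $\prod_jk(x_j\mid\theta_j)$ are at most $2\ell^{-3}$, and all are at most $\ell$. The likelihood is then at most $(2/\ell)^{N/3}$, so this event is negligible too.

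Outside these two events, each further customer copies a label with $|\mu_j|\le\ell^2$ from the first sample with probability at least $1/3$. The kernel of such a label is at least $\ell^{-5}/(5\pi)$ on $[-\ell,\ell]$. Thus, for large $N$,
\begin{equation}\label{eq:low}
m_{M_1}(\x,\y)/m(\x)\ge\ell^{-6n}\qquad\text{for }\y\in[-\ell,\ell]^n.
\end{equation}

\medskip\noindent\emph{Step 2: there are many tables.}
Given the labels of the other customers, the prior law of $\theta_j$ dominates $N^{-2}G_{00}$, by the two urns. Restricting to $|\mu-x|<1$ and $1<\sigma<2$ shows that $\int k(x\mid\theta)\,G_{00}(d\theta)\ge c\,p_0(x)$ for some $c>0$. Bayes' rule then gives
\[
P\big(k(x_j\mid\theta_j)<N^{-4}p_0(x_j)\ \big|\ \x\big)\le N^{-2}/c .
\]
So, outside a negligible event, $(x_j-\mu_j)^2\le\ell N^4/p_0(x_j)$ for all $j$. This implies $|x_j-\mu_j|\le x_j^{2/3}$ whenever $x_j>N^{20}$.

By Chebyshev's inequality, at least $N^{0.8}/3$ observations exceed $N^{20}$. The true probability that two of them satisfy $0\le x_j-x_i\le2x_j^{2/3}$ is at most $N^2\sup_{x>N^{20}}2x^{2/3}p_0(x/2)$, which tends to zero. These observations therefore have distinct labels, and $T\ge N^{0.8}/3$ outside a negligible event.

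\medskip\noindent\emph{Step 3: few tables are central.}
Let $T_R$ count the tables with label in $R=[-N^{0.1},N^{0.1}]\times[1/\ell,\ell]$. Cut $R$ into $J=O(\ell N^{0.7})$ rectangular cells with sides at most $N^{-0.3}$. Let $\mathcal F$ record $\Gt$, the cell of each $\theta_j\in R$, and the value of each $\theta_j\notin R$.

Given $\Gt$, the prior probability of a seating and its labels is a product over tables. Hence, given $\mathcal F$, the seatings within the cells $A$ are independent Chinese restaurant processes with parameters $u=\Gt(A)\le1$. Each occupied cell contributes a factor of at most $\prod_{i=0}^{N-1}(1+u/(u+i))\le N+1$ to $\E[2^{T_R}\mid\mathcal F]$.

On $R$, the derivatives of $\log k$ in $\mu$ and $\sigma$ are bounded in modulus by $\ell$. Given $\mathcal F$, the likelihood thus varies by a factor of at most $\exp(2\ell N^{0.7})$. It follows that
\[
\E[2^{T_R}\mid\x]\le\exp(2\ell N^{0.7})\,(N+1)^J,
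\]
and Jensen's inequality gives $\E[T_R\mid\x]=O(\ell^2N^{0.7})$.

\medskip\noindent\emph{Step 4: prediction under $M_2$.}
The label of $y_{21}$ copies that of each of the $T$ tables with probability $1/(T+1)$. By Steps 1--3, given $\x$ it has $\sigma\le\ell$ and $|\mu|>N^{0.1}$ with probability $1-O(\ell^2N^{-0.1})$. Such a kernel gives mass $O(\ell^2N^{-0.2})$ to $[-\ell,\ell]$. Therefore
\[
\int_{[-\ell,\ell]^n}\frac{m_{M_2}(\x,\y)}{m(\x)}\,d\y=O(\ell^2N^{-0.1}).
\]
By \eqref{eq:low} and $q_0\le1$,
\[
\int_{[-\ell,\ell]^n}BF_{12}^{-1}\,q_0(\y)\,d\y=O(\ell^{6n+2}N^{-0.1})\to0 .
\]
Since $\y_2\in[-\ell,\ell]^n$ with true probability tending to one, $BF_{12}\to\infty$ in probability. \qed

\end{document}
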